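\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Age of Gossip in Erd\H{o}s--R\'enyi Networks:\\ The Sharp Threshold and Its Critical Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the version age of information (vAoI) when nodes gossip over the random graph $G(n,p)$, each splitting a fixed rate equally among its neighbors. All rates are normalized to one. Maranzatto showed that the average version age turns from polynomial to logarithmic between $np\approx\log n$ and $np\approx100\log n$, and left the location and sharpness of the threshold open. We settle both. For each fixed $\alpha>1$, the property that the average age is below $\alpha\log n$ has a sharp threshold at $np=\log n-\log\log n-\log(\alpha-1)$, with a Gaussian window of width of order $(\log n)^{-1/2}$. For $\alpha\le1$ the property fails with high probability at every density. These results follow from a formula for the age itself: if $np\ge(\log n)^{0.7}$, then with high probability the average age is
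\[\kappa-1+\log n+\gamma+\frac{2\log n}{np}+o(1),\]
where $\kappa$ is the number of components and $\gamma$ is Euler's constant. For $np\ge(1-o(1))\log n$ we also find the age of every vertex up to a factor $1+o(1)$.
\end{abstract}

\section{Introduction}
Large sensor and peer-to-peer systems are rarely wired by design. Their links arise largely by chance, and one would like to know how many random links it takes to keep the nodes up to date.

We address this question for the version age of information (vAoI) in the gossip model of Yates~\cite{yates}. A source produces successive versions of a status and occasionally sends the newest to a random node. Nodes forward what they hold to random neighbors, and the age of a node is the number of versions by which it lags.

With all rates equal to one, the age is $n$ on the empty graph and $\log n+\gamma+o(1)$ on $K_n$~\cite{yates}. Maranzatto~\cite{mar} used $G(n,p)$ to pass between these extremes. Theorem~3 of that paper states that the average age is $\Omega(n^\epsilon)$ when $np=(1-\epsilon)\log n$ and $\Theta(\log n)$ when $np=(100+\epsilon)\log n$. Locating the threshold and proving it sharp are posed there as open problems, and we know of no later progress on them. Maranzatto and Michelen~\cite{mm} identified the age with a first passage time and found its order on all connected graphs of bounded degree. Their upper bound loses a factor of the maximum degree, which is of order $\log n$ near the threshold. The closest work on a single rumor is by Panagiotou and Speidel~\cite{ps}, who study asynchronous push--pull on $G(n,p)$ above the connectivity threshold. They find the broadcast time up to an additive constant for $np\ge\log^3n$, and give bounds with error terms $O(\log^{3/4}n)$ for $np=c\log n$, $c>1$.

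This paper computes the average age of $G(n,p)$ up to a factor $1+o(1)$ for every $p$, and up to an \emph{additive} $o(1)$ for $np\ge(\log n)^{0.7}$. That precision gives the exact threshold and the limiting probability inside its window. The threshold lies slightly below the connectivity threshold. We also determine the ages of individual vertices when $np\ge(1-o(1))\log n$. Section~\ref{sec:summary} contains the statements.

\section{System Model and Background}
\subsection{Version Age of Information}
The network is a simple graph $G$ on $\cN=\{1,\dots,n\}$. The source creates versions at rate $\lambda_e$ and updates each node at rate $\lambda/n$. Node $j$ updates each of its neighbors at rate $\lambda/\deg(j)$. All of these are independent Poisson processes, and a node keeps the newest version it has seen. If $X_j(t)$ is the lag of node $j$ at time $t$, the version age of a nonempty set $S$ is $v(S)=\lim_{t\to\infty}\EE[\min_{j\in S}X_j(t)]$. We work with the normalized age and its average,
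\[u(S)=\frac{\lambda}{\lambda_e}v(S),\qquad \bar u(G)=\frac1n\sum_{i\in\cN}u(\{i\}).\]

Let $N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$. For $j\in N(S)$, let $m_j(S)$ be the number of such neighbors, and put
\[q_j(S)=\frac{m_j(S)}{\deg(j)},\qquad q(S)=\sum_{j\in N(S)}q_j(S).\]
For a function $f$ on vertex sets define
\[\cL f(S)=\frac{|S|}{n}f(S)+\sum_{j\in N(S)}q_j(S)\big(f(S)-f(S\cup\{j\})\big).\]
Yates~\cite[Theorem 1]{yates} proved that the limits $v(S)$ exist and satisfy a recursion, which in this notation reads
\begin{equation}\label{eq:yates}
\cL u(S)=1\qquad\text{for all nonempty }S\subseteq\cN.
\end{equation}
By definition, $u(S)$ cannot increase when $S$ grows. It can increase when edges are added to $G$, as we show in Appendix~A, so our proofs use no monotonicity of the age in $p$.

\subsection{Random Graphs}
In $G(n,p)$ each pair of vertices is joined independently with probability $p=p(n)$. An event holds asymptotically almost surely (a.a.s.) if its probability tends to $1$. We use Bernstein's inequality in the following form: if $Z$ is binomial with $\EE Z\le M$ and $L>0$, then
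\begin{equation}\label{eq:bern}
\PP\big[|Z-\EE Z|\ge2\sqrt{ML}+2L\big]\le2e^{-L}.
\end{equation}
Let $I$ be the number of isolated vertices. We quote two classical results.

\begin{fact}[Barbour, Karo\'nski and Ruci\'nski~\cite{bkr}]\label{fact:clt}
If $n^2p\to\infty$ and $np-\log n\to-\infty$, then $(I-\EE I)/\sqrt{\operatorname{Var}I}$ converges in distribution to a standard normal variable.
\end{fact}

\begin{fact}[Erd\H{o}s and R\'enyi~\cite{er}]\label{fact:mindeg}
Fix an integer $r\ge1$ and $t\in\mathbb R$. If $np=\log n+(r-1)\log\log n+t+o(1)$, then the probability that the minimum degree is at least $r$ tends to $\exp(-e^{-t}/(r-1)!)$.
\end{fact}

\section{Notation and Summary of Results}\label{sec:summary}
Logarithms are natural. We write $\Phi$ for the standard normal distribution function, $\psi=\Gamma'/\Gamma$ for the digamma function, and $\gamma=-\psi(1)$. The graph $G$ has $\kappa(G)$ components and maximum degree $\Delta$, and $C_i$ is the component of $i$. A set $S$ is \emph{connected} if it is nonempty and induces a connected subgraph. It spans $e(S)$ edges, its edge boundary is $\partial S$, and its volume is $\vol(S)=\sum_{j\in S}\deg(j)=2e(S)+|\partial S|$. For $G(n,p)$ we set
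\[d=np,\qquad \eta=\sqrt{\frac{\log d}{d}},\qquad \varepsilon=\eta\Big(\log d+\frac{\log n}{d}\Big).\]
Note that $\varepsilon=o(1+\frac{\log n}{d})$ whenever $d\to\infty$, and that $\varepsilon=o(1)$ whenever $d\ge(\log n)^{0.7}$. In the following statements $G=G(n,p)$.

\begin{theorem}\label{thm:avg}
If $d\to\infty$, then a.a.s.
\begin{equation}\label{eq:main}
\bar u(G)=\kappa(G)-1+\Big(1+\frac2d\Big)\log n+\gamma+O(\varepsilon),
\end{equation}
with an absolute implied constant. For every sequence $p(n)\in[0,1]$, a.a.s. $\bar u(G)=(1+o(1))(\kappa(G)+\log n)$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
Fix $\alpha>1$ and define $t_n$ by
\[np=\log n-\log\log n-\log(\alpha-1)+\frac{t_n}{\sqrt{(\alpha-1)\log n}}.\]
If $t_n\to t\in[-\infty,\infty]$, then $\PP[\bar u(G)<\alpha\log n]\to\Phi(t)$. For fixed $\alpha\le1$, this probability tends to $0$ for every sequence $p(n)$.
\end{theorem}

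\begin{theorem}\label{thm:vertex}
The following hold a.a.s., uniformly over the vertices concerned.
\begin{enumerate}
\item Fix $c,\beta>0$ and let $d\ge c\log n$. Every vertex with $\deg(i)\ge\beta d$ satisfies
\[u(\{i\})=\Big(1+\frac2d\Big)\log n-\psi\Big(\frac{\deg(i)}{d}\Big)+O_{c,\beta}(\varepsilon).\]
\item Let $d\ge(1-o(1))\log n$. Every non-isolated vertex satisfies
\[u(\{i\})=(1+o(1))\Big(\log n+\frac{d}{\deg(i)}\Big).\]
\end{enumerate}
\end{theorem}

An isolated vertex has age $n$. For $d\sim\log n$, Theorem~\ref{thm:vertex}.2 says that a vertex of degree $r\ge1$ has age $(1+\frac1r+o(1))\log n$. Together with Fact~\ref{fact:mindeg}, this locates the transitions of the worst-case age.

\begin{corr}
Fix an integer $r\ge1$, a real $t$, and $\alpha$ with $1+\frac1r<\alpha<1+\frac1{r-1}$, where $1/0=\infty$. If $np=\log n+(r-1)\log\log n+t+o(1)$, then
\[\PP\big[\max_iu(\{i\})<\alpha\log n\big]\to\exp\big(-e^{-t}/(r-1)!\big).\]
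\end{corr}

Informally, \eqref{eq:main} says that a random network pays for two things in comparison with $K_n$. Each extra component costs one version on average, and sparsity costs $2\log n/d$ versions. Thus at $np=c\log n$ with $c>1$, the average age exceeds that of the clique by only $2/c+o(1)$. The cost of the components becomes comparable to $\log n$ when about $\log n$ isolated vertices remain. This explains the position of the threshold, and the fluctuations of $I$ produce the Gaussian window.

The proof builds an explicit approximate solution of~\eqref{eq:yates} that depends on $S$ only through its volume. Several ingredients have precedents. Bounding~\eqref{eq:yates} through edge boundaries is the method of~\cite{su,mar}. Volume is a known measure of progress for the pull protocol~\cite{giak}. The union bound over spanning trees in Lemma~\ref{lem:volume} follows~\cite[Lemma 4]{ps}. The factor $1+2/d$ matches the factor $d/(d-2)$ familiar from first passage percolation on random regular graphs~\cite{bhh}. Our contribution is the approximate solution~\eqref{eq:F} and an error analysis that needs neither connectivity nor uniform concentration of the degrees.

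\section{General Graphs}
We begin with two lemmas that hold for every graph.

\begin{lemma}\label{lem:crude}
If $S$ is connected and $i\in S$, then
\[\frac{n}{|C_i|}\le u(S)\le\frac n{|S|},\qquad u(\{i\})\le u(S)+\vol(S\setminus\{i\}).\]
Consequently $\kappa(G)\le\bar u(G)\le\kappa(G)+(\Delta+1)\sqrt n$.
\end{lemma}
\begin{proof}
The terms of $\cL u(S)$ are nonnegative and sum to $1$. Hence $u(S)\le n/|S|$, with equality when $S$ is a component. In particular $u(S)\ge u(C_i)=n/|C_i|$. For the same reason, for any nonempty $T$ and $j\in N(T)$,
\[u(T)-u(T\cup\{j\})\le1/q_j(T)\le\deg(j).\]
Growing $S$ from $i$ one neighbor at a time gives the bound on $u(\{i\})$. Taking $|S|=\min\{|C_i|,\lceil\sqrt n\rceil\}$ yields $0\le u(\{i\})-n/|C_i|\le(\Delta+1)\sqrt n$. Now average over $i$ and use $\sum_i1/|C_i|=\kappa(G)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $S_0$ be connected, let $\rho>0$ and $\xi_1,\dots,\xi_n\ge0$, and let $f$ be a real function on the connected sets $S\supseteq S_0$. Suppose each such set satisfies $|\cL f(S)-1|\le\xi_{|S|}$, and also $q(S)\ge\rho|S|$ if $|S|\le n/2$. Then
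\[|f(S_0)-u(S_0)|\le\frac1\rho\sum_{k\le n/2}\frac{\xi_k}{k}+2\max_{k>n/2}\xi_k.\]
\end{lemma}
\begin{proof}
Put $D=|f-u|$ and $\xi^*=\max_{k>n/2}\xi_k$. For connected $S\supseteq S_0$ of size $k$, \eqref{eq:yates} gives
\[\Big(\frac kn+q(S)\Big)D(S)\le\xi_k+\sum_{j\in N(S)}q_j(S)D(S\cup\{j\}).\]
If $k>n/2$, then $\xi_k\le2\xi^*k/n$, so $D(S)\le2\xi^*$ by downward induction on $k$. If $k\le n/2$, then $D(S)\le\xi_k/(\rho k)+\max_{j\in N(S)}D(S\cup\{j\})$. Iterating this bound proves the lemma.
\end{proof}

\section{Pseudorandom Graphs}\label{sec:pseudo}
This section is deterministic. We fix $A\ge1$ and let $d\le n$ be a parameter that is sufficiently large in terms of $A$. Implied constants depend only on $A$. We keep the definitions of $\eta$ and $\varepsilon$, and put
\[W=1+\frac{\log n}{d},\qquad w_j=\frac{\deg(j)}d,\qquad x(S)=\frac{\vol(S)}d.\]
We often use $n^{-1/2}\le d^{-1/2}\le\eta$ and $\eta W\le\varepsilon$.

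\begin{definition}
A graph is \emph{$d$-pseudorandom} if $\Delta\le6dW$ and every set $S$ of size $k\ge1$ satisfies
\begin{align}
e(S)&\le k+\frac{6k\log d}{\log(n/k)}&&\text{if }k\le n/d^4,\label{eq:small}\\
\Big|2e(S)-\frac{dk^2}{n}\Big|&\le20\eta dk&&\text{if }k>n/d^4.\label{eq:large}
\end{align}
A connected set $S_0$ is \emph{$A$-balanced} if every connected $S\supseteq S_0$ satisfies
\[\big|x(S)-|S|\big|\le A\big(\eta|S|+\sqrt{|S|}\big)\qquad\text{and}\qquad x(S)\ge|S|/A.\]
\end{definition}

Connected supersets of balanced sets are balanced. For a balanced set $S$ we abbreviate
\[k=|S|,\quad x=x(S),\quad y=x/n,\quad m_j=m_j(S),\quad\theta=2e(S)/\vol(S).\]
Then
\begin{equation}\label{eq:basic}
x=\Theta(k),\qquad\frac kx=1+O(\eta+k^{-1/2}),\qquad\sum_{j\in N(S)}m_j=|\partial S|=(1-\theta)dx.
\end{equation}

\begin{lemma}\label{lem:boundary}
Let $S$ be an $A$-balanced set in a $d$-pseudorandom graph.
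\begin{enumerate}
\item If $k\le n/d^4$, then $\theta=\frac2d\big(1+O\big(\eta+k^{-1/2}+\frac{\log d}{\log(n/k)}\big)\big)$. Otherwise $\theta=y+O(\eta)$.
\item $\sum_{j\in N(S)}m_j|w_j-1|=O(\eta Wdk)$.
\item If $k\le n/2$, then $q(S)=\Omega(k)$.
\item The component containing $S$ has more than $n/2$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, write $\theta=\frac2d\cdot\frac{e(S)}k\cdot\frac kx$. If $k\le n/d^4$, the claim follows from $e(S)\ge k-1$, \eqref{eq:small} and~\eqref{eq:basic}. Otherwise~\eqref{eq:large} gives
\[\theta=y(k/x)^2+O(\eta)=y+O(\eta+yk^{-1/2}),\]
and $yk^{-1/2}=O(\sqrt k/n)=O(\eta)$.

For item 2, let $T\subseteq N(S)$ and split it into $T^+$ and $T^-$ according to the sign of $w_j-1$. The sets $S$, $S\cup T^+$ and $S\cup T^-$ are connected, and the function $x(\cdot)-|\cdot|$ is additive. Since $S$ is balanced, subtracting gives
\begin{equation}\label{eq:T}
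\sum_{j\in T}|w_j-1|\le4A\Big(\eta(k+|T|)+\sqrt{k+|T|}\Big).
\end{equation}
Apply this to $T_\ell=\{j\in N(S):m_j\ge\ell\}$ for $1\le\ell\le\min\{k,\Delta\}$. We have
\[R:=\sum_\ell(k+|T_\ell|)\le k\Delta+|\partial S|=O(Wdk).\]
Summing~\eqref{eq:T} over $\ell$ and using Cauchy--Schwarz,
\[\sum_{j\in N(S)}m_j|w_j-1|\le4A\big(\eta R+\sqrt{kR}\big)=O\big(\eta Wdk+k\sqrt{Wd}\big)=O(\eta Wdk).\]

For item 3, note that $y\le\frac12+O(\eta)$. Item 1 then gives $\theta\le\frac23$, so $|\partial S|\ge dk/(3A)$. We show that few boundary edges end in $H=\{j\in N(S):w_j>2\}$. Let $\sigma=\sum_{j\in H}(w_j-1)$, so that $|H|\le\sigma$. By~\eqref{eq:T},
\[\sigma\le4A(\eta k+\sqrt k)+4A\eta\sigma+4A\sqrt\sigma.\]
Since $4A\eta\le\frac14$ and $4A\sqrt\sigma\le\frac\sigma4+16A^2$, we get $\sigma=O(\eta k+\sqrt k)$. Each $j\in H$ has $m_j\le\min\{k,dw_j\}\le2\min\{k,d\}(w_j-1)$. Using $\min\{k,d\}\le\sqrt{kd}$,
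\[\sum_{j\in H}m_j=O(\eta dk+k\sqrt d)=O(\eta dk).\]
Therefore $q(S)\ge\big(|\partial S|-O(\eta dk)\big)/(2d)=\Omega(k)$.

Finally, the component $C$ containing $S$ is balanced and has $q(C)=0$. By item 3, $|C|>n/2$.
\end{proof}

We now define the approximate solution. Let $g(y)=\frac{y\log y}{y-1}$ for $y>0$, with $g(1)=1$, and set
\begin{equation}\label{eq:F}
F(x)=a\big(\log n-\psi(x)\big)+g(x/n),\qquad a=1+\frac2d.
\end{equation}
The digamma function accounts for the smallest sets, the factor $a$ for the edges inside a tree-like set, and $g$ for sets of linear size.

\begin{fact}\label{fact:calc}
For all $x,y,w>0$,
\begin{gather}
g(y)-\log y=\frac{g(y)}y,\qquad(1-y)\big(1-yg'(y)\big)+g(y)=1,\label{eq:gid}\\
0\le yg'(y)\le g(y)\le\sqrt y,\qquad|g''(y)|\le2y^{-3/2},\label{eq:gbd}\\
|\log x-\psi(x)|\le\frac1x,\qquad\Big|\frac{\psi(x+w)-\psi(x)}{w}-\frac1x\Big|\le\frac{|w-1|}{x^2}.\label{eq:psi}
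\end{gather}
\end{fact}
\begin{proof}
The identities~\eqref{eq:gid} follow from the definition and $g'(y)=(y-1-\log y)/(y-1)^2$. The bound $g(y)\le\sqrt y$ is the inequality between the geometric and logarithmic means. Differentiating $g(y)=\int_0^1\frac{y\,ds}{s+(1-s)y}$ under the integral shows $0\le g'\le g/y$ and $|g''|\le2g'/y$, which gives~\eqref{eq:gbd}. The first bound in~\eqref{eq:psi} is standard. For the second, the series for $\psi$ and a telescoping sum give
\[\frac{\psi(x+w)-\psi(x)}w=\sum_{\ell\ge0}\frac1{(x+\ell)(x+\ell+w)},\qquad\frac1x=\sum_{\ell\ge0}\frac1{(x+\ell)(x+\ell+1)}.\]
Corresponding terms differ by at most $|w-1|/x$ times the term of the second series.
\end{proof}

\begin{lemma}\label{lem:key}
If $S_0$ is an $A$-balanced set in a $d$-pseudorandom graph, then
\[u(S_0)=F(x(S_0))+O(\varepsilon).\]
In particular $u(S_0)=O(\log n)$, and if $|S_0|\le2$ then
\begin{equation}\label{eq:single}
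u(S_0)=a\log n-\psi(x(S_0))+O(\varepsilon).
\end{equation}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:compare} to $f(S)=F(x(S))$. Let $S\supseteq S_0$ be connected. Adding $j$ to $S$ increases $x$ by $w_j$, while $q_j(S)=m_j/(dw_j)$. So the degree of $j$ enters only through a difference quotient:
\[\cL f(S)=\frac knF(x)+\frac1d\sum_{j\in N(S)}m_j\,\frac{F(x)-F(x+w_j)}{w_j}.\]
By~\eqref{eq:psi}, Taylor's theorem with~\eqref{eq:gbd}, and $w_j\le6W$,
\[\frac{F(x)-F(x+w_j)}{w_j}=\frac{a-yg'(y)}{x}+O\Big(\frac{|w_j-1|}{x^2}+\frac{W}{n^2y^{3/2}}\Big).\]
Sum this with weights $m_j/d$, using~\eqref{eq:basic} and Lemma~\ref{lem:boundary}.2. The two error terms contribute $O(\eta W/k)$ and $O(W/\sqrt{nk})$. Hence
\begin{equation}\label{eq:Lf}
\cL f(S)=\frac knF(x)+(1-\theta)\big(a-yg'(y)\big)+O\Big(\frac{\eta W}{\sqrt k}\Big).
\end{equation}
By~\eqref{eq:gid} and~\eqref{eq:psi}, $F(x)=g(y)/y-\frac2d\log y+O(1/x)$. Since $y=O(1)$, we have $|y\log y|=O(\sqrt y)$, and so
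\begin{equation}\label{eq:source}
\frac knF(x)=\frac kx\,g(y)+O\Big(\frac{\sqrt y}{d}+\frac1n\Big).
\end{equation}

Suppose first that $k\le n/d^4$. Both $\frac knF(x)$ and $yg'(y)$ are $O(\sqrt{k/n})$. Also $\theta=O(1/d)$, so $(1-\theta)a=1+\frac2d-\theta+O(d^{-2})$. By Lemma~\ref{lem:boundary}.1 the terms $2/d$ cancel, leaving
\begin{equation}\label{eq:err1}
\cL f(S)-1=O\Big(\frac\eta d+\frac{\eta^2}{\log(n/k)}+\sqrt{\frac kn}+\frac{\eta W}{\sqrt k}\Big).
\end{equation}

Suppose next that $k>n/d^4$. By~\eqref{eq:basic} and~\eqref{eq:gbd}, $(k/x-1)g(y)=O(\eta+\sqrt{y/k})=O(\eta)$, so~\eqref{eq:source} equals $g(y)+O(\eta)$. Substitute this, $\theta=y+O(\eta)$ and $a=1+O(\eta)$ into~\eqref{eq:Lf}. The main terms add up to $1$ by~\eqref{eq:gid}, so
\begin{equation}\label{eq:err2}
\cL f(S)-1=O\Big(\eta+\frac{\eta W}{\sqrt k}\Big).
\end{equation}

Let $\xi_k$ be the bounds in~\eqref{eq:err1} and~\eqref{eq:err2}. Splitting into dyadic blocks shows that $\sum_{k\le n/2}\frac1{k\log(n/k)}=O(\log\log n)$. Also $\sum_{n/d^4<k\le n}\frac1k=O(\log d)$. Therefore
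\[\sum_{k\le n/2}\frac{\xi_k}k+\max_{k>n/2}\xi_k=O\Big(\frac{\eta\log n}{d}+\eta^2\log\log n+\frac1{d^2}+\eta W+\eta\log d\Big).\]
This is $O(\varepsilon)$, because $\log\log n\le\log d+\frac{\log n}d$. Lemma~\ref{lem:boundary}.3 supplies the constant $\rho$, and Lemma~\ref{lem:compare} gives the first claim. The other two follow from $x(S_0)\ge1/A$ and $g(y)\le\sqrt y$.
\end{proof}

\section{Erd\H{o}s--R\'enyi Random Graphs}
We return to $G=G(n,p)$ with $d=np$. The first lemma collects routine properties and is proved in Appendix~B.

\begin{lemma}\label{lem:gnp}
Each of the following holds a.a.s.
\begin{enumerate}
\item For any $p$, $\Delta\le2d+6\log n$.
\item If $d\to\infty$, then $G$ is $d$-pseudorandom.
\item If $d\le\frac34\log n$, then $I=(1+o(1))ne^{-d}$.
\item If $d\ge\frac34\log n$, then $\kappa(G)=1+I$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:volume}
Let $d$ exceed a large absolute constant. Fix $i\in\cN$, $k\ge1$ and $h\ge0$. With probability at least $1-e^{-h}d^{-4k}$, every connected $S\ni i$ of size $k$ satisfies
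\[|x(S)-k|\le20\eta k+6\sqrt{kh/d}+6h/d.\]
\end{lemma}
\begin{proof}
By Cayley's formula, the expected number of $k$-vertex trees in $G$ that contain $i$ is
\begin{equation}\label{eq:trees}
\binom{n-1}{k-1}k^{k-2}p^{k-1}\le e^kd^{k-1}.
\end{equation}
Condition on the presence of one such tree, with vertex set $S$. Then $\vol(S)=2(k-1)+2Y+Z$, where $Y\sim\Bin(\binom{k-1}2,p)$ and $Z\sim\Bin(k(n-k),p)$. Both have mean at most $dk$. The conditional mean of $\vol(S)$ is $dk+2(k-1)-p(3k-2)$, which is within $3k$ of $dk$. Apply~\eqref{eq:bern} to $Y$ and $Z$ with $L=h+6k\log d$. Except with probability $4e^{-L}$,
\[|x(S)-k|\le\frac{3k+6\sqrt{dkL}+6L}{d}\le\Big(\frac3d+6\sqrt6\,\eta+36\eta^2\Big)k+6\sqrt{\frac{kh}d}+\frac{6h}d.\]
The bracket is at most $20\eta$. A union bound over trees gives failure probability at most $4e^kd^{k-1}e^{-L}\le e^{-h}d^{-4k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
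Suppose $d\to\infty$. For each vertex $i$, let $K_i$ be the least $K\ge1$ such that every connected $S\ni i$ with $|S|\ge K$ has $|x(S)-|S||\le20\eta|S|$. Every connected $S\ni i$ with $|S|\ge K_i$ is then $20$-balanced. Let $B=\{i:K_i>1\}$.

If $K_i=k+1$ with $k\ge1$, then some connected set of size $k$ containing $i$ violates the bound. Lemma~\ref{lem:volume} with $h=0$ gives $\PP[K_i=k+1]\le d^{-4k}$, so $\EE\sum_{i\in B}K_i^2=O(n/d^4)$. By Markov's inequality and Lemma~\ref{lem:gnp}.2, a.a.s. $G$ is $d$-pseudorandom and
\begin{equation}\label{eq:bad}
|B|\le\sum_{i\in B}K_i^2\le n/d^3.
\end{equation}
Fix such a graph. Put $z_i=u(\{i\})-n/|C_i|$, which is nonnegative by Lemma~\ref{lem:crude}. Then
\[\bar u(G)=\kappa(G)+\frac1n\sum_{i\in\cN}z_i.\]

If $i\notin B$, then $\{i\}$ is balanced and $w_i=1+O(\eta)$. By Lemma~\ref{lem:boundary}.4, all such vertices lie in the same component, so $n/|C_i|=1+O(d^{-3})$. Since $-\psi(w_i)=\gamma+O(\eta)$, equation~\eqref{eq:single} gives
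\[z_i=a\log n+\gamma-1+O(\varepsilon).\]

Now let $i\in B$. If $|C_i|<K_i$, Lemma~\ref{lem:crude} with $S=C_i$ gives $z_i\le\vol(C_i)\le K_i^2$. Otherwise choose a connected $S\ni i$ of size $K_i$. Lemmas~\ref{lem:crude} and~\ref{lem:key} give $z_i\le u(S)+\vol(S)\le O(\log n)+2dK_i$. Combining these cases with~\eqref{eq:bad},
\[\frac1n\sum_{i\in\cN}z_i=a\log n+\gamma-1+O\Big(\varepsilon+\frac{\log n+d}{d^3}\Big).\]
The error is $O(\varepsilon)$, which proves~\eqref{eq:main}.

It remains to show that $\bar u(G)/(\kappa(G)+\log n)\to1$ in probability for every $p$. Passing to subsequences, we may assume that $d\to\infty$ or that $d$ is bounded. The first case follows from~\eqref{eq:main}. In the second, Lemma~\ref{lem:gnp} gives $\kappa(G)\ge I=\Omega(n)$ and $\Delta=O(\log n)$ a.a.s., and Lemma~\ref{lem:crude} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
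We may treat the ranges $d<\frac34\log n$ and $d\ge\frac34\log n$ separately. In the first, Lemmas~\ref{lem:crude} and~\ref{lem:gnp}.3 give $\bar u(G)\ge I\ge\frac12n^{1/4}$ a.a.s. The probability then tends to $0$ for every $\alpha$, as claimed, since $t_n\to-\infty$ in this range.

In the second range, Theorem~\ref{thm:avg} and Lemma~\ref{lem:gnp}.4 give, a.a.s.,
\begin{equation}\label{eq:iso}
\bar u(G)=I+\log n+\gamma+\frac{2\log n}d+o(1).
\end{equation}
In particular $I+\log n<\bar u(G)<I+\log n+4$ a.a.s. This settles the case $\alpha\le1$. For $\alpha>1$ put $\nu=(\alpha-1)\log n$. It suffices to show that
\begin{equation}\label{eq:goal}
\PP[I<\nu-s]\to\Phi(t)\qquad\text{for }s\in\{0,4\}.
\end{equation}
Counting pairs of isolated vertices gives, for $p<1$,
\begin{equation}\label{eq:moments}
\mu:=\EE I=n(1-p)^{n-1},\qquad\operatorname{Var}I=\mu+\mu^2\frac{d-1}{n(1-p)}.
\end{equation}
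If $t$ is finite, then
\[\mu=\nu e^{-t_n/\sqrt\nu}\big(1+O(n^{-1}\log^2n)\big)=\nu-t\sqrt\nu+o(\sqrt\nu),\]
and $\operatorname{Var}I\sim\nu$. Fact~\ref{fact:clt} applies and yields~\eqref{eq:goal}. Since $\PP[I<\nu-s]$ is nondecreasing in $p$, the cases $t=\pm\infty$ follow by comparison with finite $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
Let $d\ge c\log n$. Apply Lemma~\ref{lem:volume} with $h=\log n$ and sum the failure probabilities over $i$ and $k$. A.a.s., every connected set of every size $k$ satisfies $|x(S)-k|\le A_0(\eta k+\sqrt k)$, where $A_0$ depends only on $c$. For $k\ge16A_0^2$ this implies $x(S)\ge k/2$. For smaller $k$, the inequality $x(S)\ge\beta$ implies $x(S)\ge\beta k/(16A_0^2)$. Hence a.a.s. every connected $S_0$ with $x(S_0)\ge\beta$ is $A$-balanced, where $A=\max\{2,A_0,16A_0^2/\beta\}$. Part 1 now follows from Lemma~\ref{lem:gnp}.2 and~\eqref{eq:single}.

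For part 2, fix $\delta\in(0,\frac12)$ and choose $\beta\in(0,\frac12)$ with $\beta+\beta\log(1/\beta)\le\delta^2/18$. By part 1, vertices of degree at least $\beta d$ have age $\log n+O_\delta(1)$, as required.

We next show that a.a.s. all neighbors of the remaining vertices have degree in $[(1-\delta)d,(1+\delta)d]$. Given that $ij$ is an edge, $\deg(i)-1$ and $\deg(j)-1$ are independent copies of $Z\sim\Bin(n-2,p)$. Markov's inequality, and~\eqref{eq:bern} with $L=\delta^2d/9$, give
\[\PP[Z\le\beta d]\le\beta^{-\beta d}\,\EE\beta^Z\le e^{2-(1-\delta^2/18)d},\qquad\PP[|Z+1-d|>\delta d]\le2e^{-\delta^2d/9}.\]
So the expected number of offending ordered pairs $(i,j)$ is $O(nd\,e^{-(1+\delta^2/18)d})=o(1)$.

If $d\ge\log^2n$, the first tail bound shows that a.a.s. no vertex has degree below $\beta d$, and we are done. Otherwise let $1\le\deg(i)<\beta d$ and put $q=q(\{i\})$. Then $1/q$ lies between $(1-\delta)d/\deg(i)$ and $(1+\delta)d/\deg(i)$, and $nq\ge n/(2d)\to\infty$. Each neighbor $j$ has $\frac12\le x(\{i,j\})\le2$. Thus $\{i,j\}$ is balanced, and $u(\{i,j\})=\log n+O_\delta(1)$ by~\eqref{eq:single}. One step of~\eqref{eq:yates} gives
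\[u(\{i\})=\frac{1+q\,(\log n+O_\delta(1))}{q+1/n}=(1+o(1))\Big(\log n+\frac1q\Big).\]
Since $\delta$ was arbitrary, part 2 follows.
\end{proof}

\section{Remarks}
Equation~\eqref{eq:iso} also describes the connectivity window. When $np=\log n+s$ with $s$ fixed, it is classical that $I$ is asymptotically Poisson with mean $e^{-s}$. Hence $\bar u(G)-\log n-\gamma-2$ converges in distribution to the same Poisson law.

We do not claim that the error term $\varepsilon$ is optimal. It stops being $o(1)$ near $d=(\log n)^{2/3}$, and for much smaller $d$ we expect further terms, starting with one of order $\log n/d^2$. For constant $d>1$, Theorem~\ref{thm:avg} gives only the leading term, which comes from the small components. The asymptotic age inside the giant component in that regime is not determined here. It would also be interesting to adapt the function~\eqref{eq:F} to random graphs with strongly varying degrees, such as preferential attachment graphs.

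\section*{Appendix A}
We show that adding edges can increase the average age. This contradicts the monotonicity lemma in~\cite[Appendix A]{mar}. The reason is that a new edge at $j$ lowers the rate on all other edges out of $j$.

Let $n$ be even. Take a graph $H$ on $n/2$ vertices and attach one leaf to each vertex. If $H$ is a path, the result is connected with $\Delta\le3$, so $\bar u\le1+4\sqrt n$ by Lemma~\ref{lem:crude}. Now add edges until $H$ is a clique. Every leaf $i$ then has $q(\{i\})=2/n$, so~\eqref{eq:yates} gives $u(\{i\})\ge n/3$. Hence $\bar u\ge n/6$, which is larger for large $n$.

\section*{Appendix B}
\begin{proof}[Proof of Lemma~\ref{lem:gnp}]
For item 1, apply~\eqref{eq:bern} to each degree with $M=d$ and $L=2\log n$, and use $2\sqrt{2d\log n}\le d+2\log n$.

For item 2, the degree bound follows from item 1. Let $k\le n/d^4$ and $s=\lceil6k\log d/\log(n/k)\rceil$. The probability that some $k$-set spans at least $k+s$ edges is at most
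\[\Big(\frac{en}k\Big)^k\Big(\frac{ekp}2\Big)^{k+s}=\Big(\frac{e^2d}2\Big)^k\Big(\frac{edk}{2n}\Big)^s\le(4d)^k\Big(\frac kn\Big)^{s/2}\le\Big(\frac4{d^2}\Big)^k,\]
where we used $ed/2\le d^2\le\sqrt{n/k}$. The sum over $k\ge1$ is $o(1)$, which gives~\eqref{eq:small}.

For $k>n/d^4$ there are at most $(ed^4)^k$ sets of size $k$. Apply~\eqref{eq:bern} to $e(S)$ with $M=dk$ and $L=6k\log d$. Except with probability $\sum_{k\ge1}2(e/d^2)^k=o(1)$, all these sets satisfy
\[|2e(S)-pk^2|\le k+4\sqrt6\,\eta dk+24\eta^2dk\le20\eta dk,\]
which is~\eqref{eq:large}.

For item 3, \eqref{eq:moments} gives $\mu\sim ne^{-d}\to\infty$ and $\operatorname{Var}I=o(\mu^2)$. Now apply Chebyshev's inequality.

For item 4, \eqref{eq:trees} bounds the expected number of components of size $k$ by $ne^kd^{k-1}e^{-pk(n-k)}$. For $k=2$ this is $O(nde^{-2d})=o(1)$. The sum over $3\le k\le n/2$ is at most
\[n\sum_{k\ge3}\big(ed\,e^{-d/2}\big)^k=O\big(nd^3e^{-3d/2}\big)=o(1).\]
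So a.a.s. every component is an isolated vertex or has more than $n/2$ vertices. Since $G$ a.a.s. has an edge, there is exactly one component of the second kind.
\end{proof}

\end{document}
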